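# Dropout outperforms every learning-rate schedule in online learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dropout can lower the generalization error of a network trained by online stochastic gradient descent, but so can a smaller learning rate. We ask whether dropout achieves anything that a learning-rate schedule cannot. We answer this question for the high-dimensional equations of a soft committee machine with random initial weights and noisy labels. Without dropout, no horizon-independent schedule makes the excess error decay faster than $\alpha^{-2/3}$ in the training time $\alpha$. With dropout at any fixed rate and a matched test-time rescaling, the rate $\alpha^{-1}$ is attainable. When the horizon $T$ is known, we determine the optimal error to leading order. For $K$ student nodes learning a single teacher node, the best learning-rate schedule misses the Cramér–Rao value by exactly the factor $(1+\sqrt{K-1})^2$. An initial period of dropout removes this factor if it is much longer than $\sqrt T$, and gains nothing if it is much shorter. The benefit comes from erasing the initial differences between hidden nodes.

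## 1 Introduction

Dropout [1] switches off a random subset of the hidden nodes at each training step. It was designed to prevent overfitting, so its role is less clear in online learning, where no example is seen twice. Mori and Mignacco [2] incorporated dropout into the order-parameter equations of two-layer networks [3, 4]. At a fixed learning rate they found a substantial gain, which they attributed to the decorrelation of the hidden nodes. They also noticed that, at very short times, the gain disappears once the learning rate is optimized. Dropout schedules were later optimized numerically, again at a fixed learning rate [5]. The optimal schedules update the nodes less and less often, which resembles annealing. It is therefore natural to ask whether online dropout is only a substitute for tuning the learning rate.

Several earlier results bear on this question. Dropout acts on average as a penalty [6], promotes the condensation of nodes [7], and has been studied in online learning near singularities [8] and at large width [9]. Using it only at the start of training can help in practice [10]. Optimal learning rates for committee machines were characterized variationally in [11]. For linear models, schedules that know the horizon can outperform those that do not [12, 13]. The closest result to ours is that of Richert, Worschech and Rosenow [14]. They found that redundant nodes produce a soft mode, which slows noiseless learning to a power law. To our knowledge, dropout has not been compared with the best possible learning-rate schedule beyond the short-time calculation of [2].

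Here we make this comparison, with matching upper and lower bounds. The main tool is an exact evolution law for the distance between hidden nodes, valid at any learning rate. We combine it with pointwise optimization of the step size, an idea that goes back to Kinouchi and Caticha [15].

Section 2 defines the model and states the results. Section 3 proves them, first in the unspecialized phase and then after specialization. Section 4 discusses their scope. Two calculations are deferred to the appendices.

## 2 Model and summary of the main results

### 2.1 Model definition

Inputs $x\in\mathbb R^N$ are standard Gaussian, and $g(z)=\operatorname{erf}(z/\sqrt2)$. The teacher has $M\ge1$ weight vectors $w_m^*$ and the student has $K\ge2$ weight vectors $w_i$. The pre-activations are $\lambda_m^*=w_m^*\cdot x/\sqrt N$ and $\lambda_i=w_i\cdot x/\sqrt N$. Scalar products between weight vectors are divided by $N$, and the $w_m^*$ are orthonormal. Labels are
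$$y=\phi^*+\sigma\zeta,\qquad \phi^*=\sum_m g(\lambda^*_m),\qquad \zeta\sim\mathcal N(0,1),\quad\sigma>0 .$$

At each step we draw a fresh example and independent masks $\xi_i\sim\mathrm{Bernoulli}(r)$, with $0<r\le1$. The value $r=1$ means no dropout. With a fixed readout $v>0$, set
$$\Delta=v\sum_j\xi_jg(\lambda_j)-y,\qquad \gamma_i=v\,\xi_i\,g'(\lambda_i),\qquad\delta_i=\gamma_i\Delta .$$
The update is $w_i\leftarrow w_i-\eta\,\delta_i\,x/\sqrt N$. For $N\to\infty$, with $\alpha$ the number of steps divided by $N$, the overlaps $R_{im}=w_i\cdot w^*_m$ and $Q_{ik}=w_i\cdot w_k$ obey [2, 4]
$$\dot R_{im}=-\eta\langle\delta_i\lambda_m^*\rangle,\qquad \dot Q_{ik}=-\eta\langle\delta_i\lambda_k+\delta_k\lambda_i\rangle+\eta^2\langle\delta_i\delta_k\rangle. \tag{1}$$
Brackets average over input, label noise and masks. All our results concern Eq. (1). A *schedule* is any measurable, locally bounded function $\eta(\alpha)\ge0$.

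We fix the test network $\phi_f=\frac AK\sum_ig(\lambda_i)$, with $A>0$, and write $\epsilon_g=\frac12\langle(\phi_f-\phi^*)^2\rangle$. The choice $A=K$ gives the unit readouts of [2], and $A=M$ corresponds to [14]. Unless stated otherwise, we train with
$$v=A/\kappa,\qquad\kappa=1+(K-1)r .$$
This amounts to the test-time rescaling $r_f=r+(1-r)/K$ in place of $r_f=r$. Averaging over masks then gives
$$\tfrac12\langle\Delta^2\rangle=\frac{rK}{\kappa}\Big[\epsilon_g+\frac{(1-r)A^2}{2\kappa}\big\langle\operatorname{Var}_i\,g(\lambda_i)\big\rangle\Big]+\text{const}, \tag{2}$$
where $\operatorname{Var}_i$ is the empirical variance across nodes. With this rescaling, dropout gains nothing from a change of output scale.

Except in Theorem 3, the initial weights are i.i.d. $\mathcal N(0,Q_{\rm in})$ with $Q_{\rm in}>0$. Thus $R_{im}(0)=0$ and $(Q_{ik}(0))=Q_{\rm in}I$. By uniqueness, the solution of Eq. (1) remains symmetric under permutations of student nodes and of teacher nodes.

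Among symmetric states, $\epsilon_g$ has a unique minimizer (Lemma 1), which we call the *plateau*. There all student nodes equal $\rho_0M^{-1/2}\sum_mw_m^*$ for some $\rho_0>0$. We denote its error by $\epsilon_g^0$ and study the excess error
$$\mathcal E=\epsilon_g-\epsilon_g^0 .$$
For $A=M=1$ the plateau is the teacher itself, so $\rho_0=1$ and $\mathcal E=\epsilon_g$.

### 2.2 Summary of the main results

Positive constants $c,C$ may depend on the model parameters, but never on the schedule or the horizon. The symbol $\asymp$ means equality up to such constants.

**Theorem 1 (Dropout changes the exponent).**

- *With the best constant learning rate for a large horizon $T$,*
$$\inf_\eta\mathcal E(T)\asymp T^{-2/3}\quad(r=1),\qquad \inf_\eta\mathcal E(T)\asymp\frac{\log T}{T}\quad(r<1).$$
- *For $r=1$, every schedule on $[0,\infty)$ has $\limsup_{\alpha\to\infty}\alpha^{2/3}\mathcal E(\alpha)\ge c$, and some schedule has $\mathcal E=O(\alpha^{-2/3})$.*
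- *For each $r<1$, some schedule has $\mathcal E=O(1/\alpha)$, and every schedule has $\mathcal E\ge c/(1+\alpha)$.*

Next we let the whole schedule depend on $T$. Write $\langle\cdot\rangle_0$ for an average at the plateau without dropout, with $g'$ and $g''$ evaluated at the common student pre-activation. Define
$$a=\frac{K-1}{8}\,\frac{\langle\Delta^2(g'^2+g''^2)\rangle_0}{\langle g''^2\rangle_0},\qquad b=\frac{\langle\Delta^2g'^2\rangle_0}{2\langle g'^2\rangle_0}.$$

**Theorem 2 (The optimal error at a known horizon).** *Let $0\le T_1=o(T)$. On $[0,T_1)$ use dropout, with any fixed $r<1$ and any fixed readout. On $[T_1,T]$ use $r=1$ and $v=A/K$. Taking the infimum over all schedules on $[0,T]$,*
$$\lim_{T\to\infty}T\,\inf_{\eta(\cdot)}\mathcal E(T)=\begin{cases}(\sqrt a+\sqrt b)^2,& T_1/\sqrt T\to0,\\ b,&T_1/\sqrt T\to\infty.\end{cases}$$

The first case includes training without dropout. Since the readout during dropout is arbitrary, the theorem also covers the convention $v=1$, $r_f=r$ of [2].

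At the plateau, $\langle g''^2\rangle_0/\langle g'^2\rangle_0=\rho_0^2/(1+2\rho_0^2)$. For $A=M=1$ the two limits are therefore
$$\frac{\sigma^2}{2}\big(1+\sqrt{K-1}\big)^2\qquad\text{and}\qquad\frac{\sigma^2}{2}. \tag{3}$$
The second is the Cramér–Rao value for a single node, and no dropout schedule improves on it (Section 3.4). With two student nodes, dropout already saves a factor of four in data. For unit readouts and large $K$, one has $\rho_0^2\sim M/(2K^2)$, and the ratio of the two limits grows as $K^3/(2M)$.

The separation of exponents persists after specialization, with no symmetry assumption.

**Theorem 3 (Specialized phase).** *Let $K=nM$ with $n\ge2$, and let $A=M$.*

1. *Without dropout, from any initial condition with pairwise distinct $w_i$, every schedule has $\limsup_{\alpha\to\infty}\alpha^{2/3}\epsilon_g(\alpha)\ge c$.*
2. *Split the nodes into $M$ groups of size $n$. At each step, independently in each group, keep a uniformly random set of $k$ nodes, where $1\le k<n$. Train with $v=1/k$. Then some schedule gives $\epsilon_g=O(1/\alpha)$ from every initial condition close enough to the state in which group $m$ copies $w_m^*$ for all $m$.*

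## 3 Results

### 3.1 Reduced dynamics

In a symmetric state, write $w_i=\rho M^{-1/2}\sum_mw_m^*+\tilde w_i$, with $\tilde w_i$ orthogonal to the teacher vectors. The state is described by $\rho\ge0$ and by
$$B=\Big|\frac1K\sum_i\tilde w_i\Big|^2,\qquad S=\tfrac12|w_1-w_2|^2 .$$
Here $B$ measures the noise shared by the nodes and $S$ their spread. The squared norm of each node is $Q=\rho^2+B+(1-1/K)S$. Initially $(\rho,B,S)=(0,Q_{\rm in}/K,Q_{\rm in})$, and the plateau is $(\rho_0,0,0)$.

With a bar denoting the mean over nodes, define
$$G_+=K\langle\bar\gamma^2\rangle,\qquad G_-=\tfrac12\langle(\gamma_1-\gamma_2)^2\rangle,\qquad H=\Big\langle\bar\gamma\,M^{-1/2}\sum_mg'(\lambda_m^*)\Big\rangle,\qquad D=-\langle\delta_1\lambda_1\rangle,$$
$$\Sigma_+=\langle\bar\delta^2\rangle,\qquad\Sigma_-=\tfrac12\langle(\delta_1-\delta_2)^2\rangle,\qquad\Sigma=\langle\delta_1^2\rangle .$$
Appendix A shows that Eq. (1) becomes
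$$\begin{aligned}\dot\rho&=\eta\,[H-(G_++D)\rho],&\dot B&=-2\eta(G_++D)B+\eta^2\Sigma_+,\\ \dot S&=-2\eta(G_-+D)S+\eta^2\Sigma_-,&\dot Q&=2\eta D+\eta^2\Sigma .\end{aligned}\tag{4}$$

We use the following global bounds. All seven coefficients are bounded, because $g$, $g'$ and $\lambda g'(\lambda)$ are. Keeping only the label noise in $\Delta^2$ gives
$$\Sigma\ge\Sigma_+\ge\frac{\sigma^2G_+}{K}\ge\frac{c}{\sqrt{1+Q}},\qquad\Sigma_-\ge\sigma^2G_- .$$
For $r=1$, the Lipschitz continuity of $g'$ also gives $G_-,\Sigma_-\le CS$.

The coefficient $D$ has no definite sign, but it cancels from the two combinations
$$Z=Se^{Q},\qquad\Theta=\rho^2/B .$$
Setting $\beta=\Sigma+\Sigma_-/S$, Eq. (4) yields
$$\frac{\dot Z}{Z}=-2\eta G_-+\eta^2\beta,\qquad\dot\Theta=2\eta H\frac\rho B-\eta^2\Sigma_+\frac{\rho^2}{B^2}. \tag{5}$$
The first identity is the source of the separation. Without dropout, $G_-=O(S)$, so the force that brings the nodes together vanishes with their spread. With dropout, $G_-$ stays positive at $S=0$, because the nodes receive different masks.

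Maximizing over $\eta$ and using Cauchy–Schwarz, we obtain for every $r$ and $v$
$$\frac{d}{d\alpha}\frac1Z\le\frac{G_-^2}{Z\beta}\le\frac{G_-}{\sigma^2}\le C,\qquad \dot\Theta\le\frac{H^2}{\Sigma_+}\le\frac1{\sigma^2M}\Big\langle\Big(\sum_mg'(\lambda_m^*)\Big)^2\Big\rangle. \tag{6}$$
For $r=1$, the bound $G_-\le CZ$ gives in addition
$$\frac{d}{d\alpha}\frac1Z\le C\eta. \tag{7}$$

### 3.2 Unspecialized phase: approach to the plateau

Let $u=\rho/\sqrt{1+Q}$, let $u_0$ be its plateau value, and put $h=u-u_0$. Then $(h,B,Z)$ are coordinates near the plateau. We write $\tau=\int_0^\alpha\eta$. The *drift flow* is Eq. (4) in the time $\tau$, with the $\eta^2$ terms deleted. The following lemma is proved in Appendix B.

**Lemma 1.**

(a) *The function $\mathcal E$ is bounded, and it is bounded away from zero outside any neighborhood of the plateau. As the state tends to the plateau,*
$$\mathcal E=(1+o(1))\,[k_hh^2+k_BB+k_SZ^2], \tag{8}$$
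*where $k_h>0$, $\;k_B=\frac{A^2}2\langle g'^2\rangle_0$ and $k_S=\frac{(K-1)A^2}{4K^2}\langle g''^2\rangle_0\,e^{-2\rho_0^2}$.*

(b) *Let $\omega=B+S^2+(1-r)S$. Near the plateau,*
$$|D|+|H-G_+\rho|\le C(|h|+\omega),\qquad \frac{d|h|}{d\alpha}\le-c\eta|h|+C\eta\omega+C\eta^2 .$$

(c) *The plateau is the only stationary point of the drift flow. It attracts every state, uniformly on compact sets.*

For $r=1$, the definitions give the following limits at the plateau:
$$\begin{aligned}G_++D&\to G_0=Kv^2\langle g'^2\rangle_0,&\Sigma_+&\to\Sigma_0=v^2\langle\Delta^2g'^2\rangle_0,\\ G_-/Z&\to\mu=v^2\langle g''^2\rangle_0\,e^{-\rho_0^2},&\beta&\to\nu=v^2\langle\Delta^2(g'^2+g''^2)\rangle_0 .\end{aligned}$$
Hence
$$a=\frac{k_S\,\nu}{2\mu^2},\qquad b=\frac{k_B\,\Sigma_0}{G_0^2}. \tag{9}$$

**Lemma 2.** *Given a compact set of initial states and a neighborhood of the plateau, there are $\eta_0,\tau_0>0$ with the following property. If $\eta\le\eta_0$, the state lies in that neighborhood for all $\tau\ge\tau_0$. Moreover, for a suitable constant $C_1$ and $\tau\ge\tau_0$:*

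- *if $r<1$, then $X=|h|+C_1(B+Z)$ satisfies $\;dX/d\tau\le-cX+C\eta$;*
- *if $r=1$, then $X=|h|+C_1B$ satisfies $\;dX/d\tau\le-cX+C(\eta+Z^2)$, and $\;dZ/d\tau\le-cZ^2+C\eta Z$.*

*Proof.* Near the plateau, Eq. (4) gives $dB/d\tau\le-cB+C\eta$. Equation (5) gives $dZ/d\tau\le-cZ+C\eta$ when $r<1$, and the stated inequality for $Z$ when $r=1$. Adding the bound on $|h|$ from Lemma 1(b), with $C_1$ large, gives the inequalities for $X$.

Consequently the box $\{X\le\varepsilon,\ Z\le\varepsilon\}$ is forward invariant if $\varepsilon$ and $\eta_0/\varepsilon$ are small. By Lemma 1(c), the drift flow lies in the box of half this size at some time $\tau_0$. On $[0,\tau_0]$, the full equations differ from the drift flow by $O(\eta_0)$. ∎

The next lemma shows that a small error limits how far the weights can travel.

**Lemma 3.** *Suppose $0\le Y\le\varepsilon$ and $\dot Y\ge-C\eta Y+c\eta^2$ on an interval of length at most $\ell$. Then, on that interval,*
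$$\int\eta\le C'(1+\varepsilon\ell),\qquad\int\eta^2\le C'\varepsilon(1+\varepsilon\ell).$$

*Proof.* Integration gives $c\int\eta^2\le\varepsilon(1+C\int\eta)$. Combine this with $(\int\eta)^2\le\ell\int\eta^2$. ∎

By Eq. (4), Lemma 3 applies to $Y=B$ near the plateau.

### 3.3 Learning-curve exponents

We now prove Theorem 1.

**Upper bounds.** Let $r<1$, so that $\mathcal E\le CX$ near the plateau. For constant $\eta$, Lemma 2 gives $X(T)\le C(e^{-c\eta T}+\eta)$. This is $O(\log T/T)$ for $\eta=C_2\log T/T$ with $C_2$ large. For $\eta=C_2/(\alpha+\alpha_0)$, with $cC_2>1$ and $\alpha_0$ large, it gives $X=O(1/\alpha)$.

Let $r=1$. Take either $\eta=T^{-2/3}$ on $[0,T]$, or $\eta=(\alpha+\alpha_0)^{-2/3}$ with $\alpha_0$ large. In both cases $\eta\le9\tau^{-2}$, and Lemma 2 gives
$$\frac{d}{d\tau}\frac1Z\ge c-\frac{C}{\tau^2}\,\frac1Z .$$
Since $\tau^{-2}$ is integrable at infinity, $Z=O(1/\tau)$. It follows that $X=O(\tau^{-2})$, and then $\mathcal E=O(\tau^{-2})$. This is the rate $2/3$.

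**Lower bounds.** By Lemma 1(a), $\mathcal E\ge c\min\{1,B+Z^2\}$. Equation (6) gives $\Theta\le C\alpha$, and $\rho\ge c$ near the plateau. Therefore $\mathcal E\ge c/(1+\alpha)$. Equations (4) and (7) give
$$\mathcal E\ge ce^{-C\tau}\quad(\text{any }r),\qquad\mathcal E\ge c\,(1+\tau)^{-2}\quad(r=1). \tag{10}$$

For constant $\eta$ we claim that also $\mathcal E(T)\ge c\eta/(1+\eta)$. This follows from Eq. (10) if $\eta T\le1$, and it is immediate if the final state is far from the plateau. Otherwise, let $\ell=1/(\eta+\eta^2)\le T$. Since $|\dot Q|\le C(\eta+\eta^2)$, we have $Q\le C$ on $[T-\ell,T]$. On this interval $\dot B\ge-C\eta B+c\eta^2$, so $B(T)\ge c\eta^2\ell$, which proves the claim. Combining the claim with Eq. (10) at $\tau=\eta T$ gives both lower bounds for constant learning rates.

Finally, let $r=1$ and suppose that a schedule has $\mathcal E(\alpha)\le\varepsilon\alpha^{-2/3}$ for all large $\alpha$. Lemma 3 on $[\alpha,2\alpha]$ gives
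$$\tau(2\alpha)-\tau(\alpha)\le C(1+\varepsilon\alpha^{1/3}). \tag{11}$$
Summing over dyadic intervals, $\tau\le C\varepsilon\alpha^{1/3}+O(\log\alpha)$. Equation (10) then forces $\varepsilon\ge c\,\varepsilon^{-2}$. ∎

### 3.4 Optimal schedules at a known horizon

By Eq. (5), the spread decreases fastest when $\eta$ is of order $Z$, and $Z$ is at best of order $T^{-1/2}$ without dropout. The shared noise instead requires $\eta$ of order $B$, which ends at order $1/T$. The proof of Theorem 2 shows that these two tasks cannot share training time.

#### 3.4.1 Upper bounds

We use three stages. A feedback rule defines a schedule, because the dynamics is deterministic.

*Stage 1, when $T_1=o(\sqrt T)$.* Set $\eta=0$ on $[0,T_1)$. Use a small constant rate to reach a small neighborhood of the plateau, and then set $\eta=\mu Z/\nu$. Equation (5) gives $\dot Z\le-cZ^3$, so $Z\to0$. Then $\tau\to\infty$ by Eq. (7), and $X\to0$ by Lemma 2. Hence $\frac d{d\alpha}Z^{-2}\to2\mu^2/\nu$. Stop at time $\vartheta T$, with $\vartheta\in(0,1)$ fixed. By Eq. (9),
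$$k_SZ^2=\frac{a+o(1)}{\vartheta T}.$$

*Stage 1, when $T_1/\sqrt T\to\infty$.* On $[0,T_1)$ use the schedule $C_2/(\alpha+\alpha_0)$ of Section 3.3. That analysis applies to any readout $v$, upon replacing $A$ by $\kappa v$. The state stays in a compact set, and $Z(T_1)^2=O(T_1^{-2})=o(1/T)$. In this case put $\vartheta=0$.

*Stage 2.* With $r=1$, use the constant rate $\eta_T=(\log T)^2/T$ for a time $T/\sqrt{\log T}$. Since $\beta\le C$ and $\int\eta^2=o(1)$, Eq. (5) shows that $Z$ grows by at most a factor $1+o(1)$. The time $\tau$ advances by $(\log T)^{3/2}$, so Lemma 2 gives $X\le C\eta_T$ at the end of this stage.

*Stage 3.* Until time $T$, set $\eta=G_0B/\Sigma_0$. Near the plateau this makes $B$ decrease, so $\eta\le C\eta_T$. Again $Z$ grows by at most a factor $1+o(1)$, and $X\le C\eta_T$ persists. The state thus stays within $o(1)$ of the plateau, and $\frac d{d\alpha}B^{-1}=G_0^2/\Sigma_0+o(1)$.

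At time $T$ we have $h^2=o(1/T)$ and $k_BB\le(b+o(1))/((1-\vartheta)T)$. By Eq. (8), $T\mathcal E(T)\le b+o(1)$ in the second case. In the first case,
$$T\mathcal E(T)\le\frac a\vartheta+\frac b{1-\vartheta}+o(1),$$
and we choose $\vartheta=\sqrt a/(\sqrt a+\sqrt b)$.

#### 3.4.2 Lower bounds

For $r=1$, Appendix A gives
$$\dot{\mathcal E}=-\eta\Gamma+\eta^2J,\qquad|J|\le C\Sigma, \tag{12}$$
where
$$\Gamma=K[H-(G_++D)\rho]^2+K(G_++D)^2B+(K-1)(G_-+D)^2S .$$
By Lemma 1, $\Gamma$ vanishes only at the plateau, and $\Gamma\le C\mathcal E$ near it.

We first show that a schedule cannot reduce the spread faster by driving the network away from the plateau.

**Lemma 4.** *Let $r=1$ and $\varepsilon>0$. For every initial state, every schedule and all $t\ge t_0$,*
$$Z(t)^{-2}\le(1+\varepsilon)\frac{2\mu^2}{\nu}(t-t_0)+C_\varepsilon\big(1+Z(t_0)^{-2}\big).$$

*Proof.* Put $Y=Z^{-2}e^{2\theta\mathcal E}$ with $\theta>0$ small. By Eqs. (5) and (12), and since $\Sigma\le\beta$,
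$$\frac{\dot Y}{2Y}\le\eta(2G_--\theta\Gamma)-\eta^2(1-C\theta)\beta .$$
Maximize over $\eta\ge0$. Since $\mathcal E$ is bounded, we may fix $\theta$ so small that
$$\dot Y\le2\sqrt{1+\varepsilon}\;\frac{(G_--\theta\Gamma/2)_+^2}{\beta Z^2}.$$
We bound the fraction in three regions.

- In a small neighborhood of the plateau, it is at most $\sqrt{1+\varepsilon}\,\mu^2/\nu$.
- For large $Q$, it is at most $Ce^{-2Q}\sqrt{1+Q}\le\mu^2/\nu$.
- On the remaining compact set, $\Gamma$ has a positive lower bound, while $G_-\le CZ\le CY^{-1/2}$. The fraction therefore vanishes once $Y$ exceeds some $Y_\varepsilon$.

Hence $\dot Y\le(1+\varepsilon)\,2\mu^2/\nu$ whenever $Y\ge Y_\varepsilon$. The lemma follows because $Z^{-2}\le Y\le CZ^{-2}$. ∎

By the upper bounds, it suffices to consider schedules with $\mathcal E(T)\le C_0/T$, for a fixed $C_0$. Fix a small closed neighborhood $\mathcal U$ of the plateau and a large constant $\Lambda$. Let $t_1\ge T_1$ be the earliest time such that, throughout $[t_1,T]$, the state lies in $\mathcal U$ and $B\le\Lambda/T$. Put $\vartheta=t_1/T$. All error terms below are uniform over the schedules considered.

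Lemma 3 gives
$$\int_{t_1}^T\eta\le C_\Lambda,\qquad\int_{t_1}^T\eta^2\le C_\Lambda/T. \tag{13}$$
In $\mathcal U$ we have $\dot{\mathcal E}\ge-C\eta\mathcal E-C\eta^2$. Applying Grönwall's inequality backward from $T$ gives $\mathcal E\le C'_\Lambda/T$ on $[t_1,T]$. So the state is within $o(1)$ of the plateau on this whole interval, and in particular it is interior to $\mathcal U$.

It follows that either $B(t_1)=\Lambda/T$ or $t_1=T_1$. In the latter case, Eq. (6) gives $1/B(t_1)=\Theta/\rho^2\le CT_1=o(T)$. In both cases $1/B(t_1)\le T/\Lambda$ for large $T$.

On $[t_1,T]$, maximizing over $\eta$ in Eq. (4) gives
$$\frac d{d\alpha}\frac1B\le\frac{(G_++D)^2}{\Sigma_+}=\frac{G_0^2}{\Sigma_0}+o(1).$$
Therefore
$$T\,k_BB(T)\ge\frac{b}{1-\vartheta+C/\Lambda+o(1)}. \tag{14}$$
Letting $\Lambda\to\infty$ proves $\liminf T\mathcal E(T)\ge b$ whenever $T_1=o(T)$.

Now suppose that $T_1=o(\sqrt T)$. Equation (6) gives $Z(T_1)^{-2}=o(T)$, so Lemma 4 yields $Z(t_1)^{-2}\le(1+\varepsilon)(2\mu^2/\nu)\,t_1+o(T)$. By Eqs. (7) and (13), $1/Z$ increases by at most a constant after $t_1$. Thus
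$$T\,k_SZ(T)^2\ge\frac{a}{(1+\varepsilon)\vartheta+o(1)}. \tag{15}$$
Add Eqs. (14) and (15), and use $a/s+b/t\ge(\sqrt a+\sqrt b)^2/(s+t)$. This gives
$$\liminf T\mathcal E(T)\ge\frac{(\sqrt a+\sqrt b)^2}{1+\varepsilon+C/\Lambda}.$$
Letting $\varepsilon\to0$ and $\Lambda\to\infty$ completes the proof of Theorem 2. ∎

For $A=M=1$, Eq. (6) reads $\dot\Theta\le\langle g'^2\rangle_0/\sigma^2$, even if $r$ and $v$ vary in time. Together with Eq. (8), it gives $\epsilon_g(T)\ge(1-o(1))\,\sigma^2/(2T)$ for every joint schedule. This is the optimality claimed after Eq. (3).

#### 3.4.3 The role of correlations

The correlation between the noise components of two nodes, studied in [2], is
$$\tilde\Delta=\frac{\tilde w_1\cdot\tilde w_2}{Q}=\frac{B-S/K}{Q}.$$
Consider the constant learning rates of Section 3.3. Without dropout, $S\asymp T^{-1/3}$ and $B=O(T^{-2/3})$, so $\tilde\Delta$ is negative and of order $T^{-1/3}$. With dropout, $|\tilde\Delta|=O(\log T/T)$. At long times and with tuned learning rates, dropout therefore *raises* this correlation while lowering the error. It helps by making redundant nodes alike.

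### 3.5 Specialized phase

We now prove Theorem 3. We represent the overlaps by vectors in $\mathbb R^{K+M}$, with the teacher vectors fixed.

**Without dropout.** Suppose $\epsilon_g(\alpha)\le\varepsilon\alpha^{-2/3}$ for all large $\alpha$. Put $\hat w=w/\sqrt{1+|w|^2}$ and $t_m=\hat w_m^*$. Write $\arcsin z=\sum_{j\text{ odd}}f_jz^j$, where all $f_j>0$. The arcsine formula for the error [3] reads
$$\pi\epsilon_g=\sum_{j\text{ odd}}f_j\Big\|\frac1n\sum_i\hat w_i^{\otimes j}-\sum_mt_m^{\otimes j}\Big\|^2 .$$
Hence, for every odd polynomial $P$,
$$\Big|\frac1n\sum_iP(\hat w_i)-\sum_mP(t_m)\Big|\le C_P\sqrt{\epsilon_g}. \tag{16}$$

Odd polynomials determine the odd part of a finitely supported measure. Every limit point of the trajectory therefore has at least $n$ nodes at each $t_m$, and hence exactly $n$. By continuity, the trajectory converges to one such configuration. Label the nodes so that $w_1$ and $w_2$ have the same limit, and put $d=|w_1-w_2|^2$.

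Apply Eq. (16) to
$$P(z)=\Big(z\cdot\sum_mt_m\Big)\prod_m|z-t_m|^2\,|z+t_m|^2 .$$
This odd polynomial is comparable to $|z-t_m|^2$ near each $t_m$. We obtain $d\le C\sqrt{\epsilon_g}=O(\alpha^{-1/3})$.

On the other hand, Eq. (1) and Cauchy–Schwarz give
$$\dot d\ge-2\eta\langle(\delta_1-\delta_2)(\lambda_1-\lambda_2)\rangle\ge-C\eta\sqrt{\epsilon_g}\;d. \tag{17}$$
In particular, $d$ never vanishes.

Appendix A gives $\dot\epsilon_g=-\eta\Gamma+\eta^2J$ with $\Gamma\le C\epsilon_g$. Here $J$ converges to $\frac{\sigma^2}2\sum_{i,j}\langle\gamma_i\gamma_j\rangle^2>0$. Lemma 3 thus applies to $Y=\epsilon_g$, and Eq. (11) holds. By Eq. (17), $\log d$ decreases by at most $C\varepsilon^{3/2}+o(1)$ between $\alpha$ and $2\alpha$. But $d=O(\alpha^{-1/3})$ requires an average decrease of at least $\frac13\log2$ per doubling. Hence $\varepsilon\ge c$.

**With dropout.** Let $m(i)$ be the group of node $i$. Put $d_i=\lambda_i-\lambda^*_{m(i)}$ and $X=\sum_i\langle d_i^2\rangle$. Each group has exactly $k$ active nodes, so
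$$\Delta+\sigma\zeta=\frac1k\sum_i\xi_i\big[g(\lambda_i)-g(\lambda^*_{m(i)})\big].$$
Both this expression and $\sum_i\gamma_id_i$ equal
$$L=\frac1k\sum_i\xi_i\,g'(\lambda^*_{m(i)})\,d_i$$
up to $O(\sum_id_i^2)$. For small $X$, Eq. (1) therefore gives
$$\dot X\le-2\eta\langle L^2\rangle+C\eta X^{3/2}+C\eta^2 .$$

The quadratic form $\langle L^2\rangle$ in the vectors $w_i-w^*_{m(i)}$ is positive definite. To see this, suppose it vanishes. Exchanging a kept node with a dropped one shows that the $d_i$ coincide within each group. Then $\sum_mg'(\lambda_m^*)\,d^{(m)}\equiv0$ for some linear forms $d^{(m)}$. The functions $e^{-(\lambda_m^*)^2/2}$ are linearly independent over the polynomials, so every $d^{(m)}$ is zero.

Hence $\dot X\le-c\eta X+C\eta^2$ for small $X$. The schedule $\eta=C_2/(\alpha+\alpha_0)$, with $cC_2>1$ and $\alpha_0$ large, keeps $X$ small and gives $X=O(1/\alpha)$. Finally, $\epsilon_g\le CX$. ∎

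## 4 Conclusions

In this model, online dropout cannot be replaced by a learning-rate schedule. Plain gradient descent removes the initial differences between redundant nodes slowly, and it needs a learning rate too large for averaging out the noise. Dropout supplies a linear restoring force on these differences. This improves the exponent from $2/3$ to $1$ when the horizon is unknown, and it saves the factor $(1+\sqrt{a/b})^2$ when the horizon is known.

The gain in Theorem 2 is entirely due to forgetting the initialization. If the nodes start identical, then $S\equiv0$ without dropout, and Stages 2 and 3 already attain the constant $b$. This also explains why the short-time calculation of [2], which starts from zero weights, does not see the effect.

The results have three limitations. First, the limit $N\to\infty$ is taken before the long-time limit. Unless $A=M=1$, Theorems 1 and 2 describe the approach to the plateau, which a finite network may later leave. Second, the upper bound in Theorem 3 is local and uses masks adapted to the groups. We do not know whether independent masks achieve the same rate in the specialized phase when $M\ge2$. Third, we compare dropout only with scalar learning-rate schedules. Weight decay, momentum and iterate averaging are not covered.

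## Appendix A. Reduction of the training dynamics

The averages in Eq. (1) are smooth functions of the overlaps, including at degenerate covariances. This is because their integrands have bounded derivatives of all orders in the pre-activations, up to powers of $\zeta$.

Since $g''(\lambda)=-\lambda g'(\lambda)$, we have
$$\partial_{\lambda_j}\delta_i=\gamma_i\gamma_j-\mathbf 1_{i=j}\,\lambda_i\delta_i,\qquad\partial_{\lambda_m^*}\delta_i=-\gamma_i\,g'(\lambda_m^*).$$
Define $\mathcal A_{ij}=\langle\gamma_i\gamma_j\rangle-\mathbf 1_{i=j}\langle\lambda_i\delta_i\rangle$ and $\mathcal B_{im}=\langle\gamma_ig'(\lambda_m^*)\rangle$. Let $\tilde Q=(Q_{ik})-RR^\top$. Gaussian integration by parts in Eq. (1) gives
$$\dot R=\eta(\mathcal B-\mathcal AR),\qquad\dot{\tilde Q}=-\eta(\mathcal A\tilde Q+\tilde Q\mathcal A)+\eta^2\langle\delta\delta^\top\rangle .$$

In a symmetric state, the matrices $\mathcal A$, $\tilde Q$ and $\langle\delta\delta^\top\rangle$ have the eigenvalues $G_++D$, $KB$ and $K\Sigma_+$ on the constant vector. On its orthogonal complement they have the eigenvalues $G_-+D$, $S$ and $\Sigma_-$. This gives the equations for $\rho$, $B$ and $S$ in Eq. (4). The equation for $Q$ is a diagonal entry of Eq. (1). Integrating by parts in the definition of $D$ also gives
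$$(1+Q)D=H\rho-G_+(\rho^2+B)-(1-1/K)\,G_-S. \tag{18}$$

For $r=1$ and any state, the chain rule gives $\dot\epsilon_g=-\eta\Gamma+\eta^2J$, with
$$\Gamma=\sum_i\Big|\sum_j\mathcal A_{ij}w_j-\sum_m\mathcal B_{im}w_m^*\Big|^2,\qquad J=\tfrac12\sum_{i,j}\mathcal A_{ij}\langle\delta_i\delta_j\rangle .$$
In a symmetric state this is Eq. (12). In general, the $i$th vector in $\Gamma$ is the coefficient of the linear Hermite component of $\gamma_i(\phi_f-\phi^*)$. Bessel's inequality therefore gives $\Gamma\le C\epsilon_g$.

## Appendix B. Proof of Lemma 1

Put $f=\arcsin$, $\hat B=B/(1+Q)$ and $\hat S=S/(1+Q)$. The normalized diagonal and off-diagonal student overlaps are
$$p=u^2+\hat B+(1-1/K)\hat S,\qquad p'=u^2+\hat B-\hat S/K .$$

**(a)** The arcsine formula gives $\pi\epsilon_g=F(u)+A^2V$, where
$$F(u)=A^2f(u^2)-2AMf\Big(\frac u{\sqrt{2M}}\Big)+\frac{\pi M}6,\qquad V=\frac{f(p)+(K-1)f(p')}{K}-f(u^2).$$
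The derivative $F'(u)$ has the sign of $A^2u^2(2M-u^2)-M^2(1-u^4)$. On $[0,1]$ this expression increases from a negative to a positive value, with positive derivative in the interior. So $F$ has a unique minimizer $u_0\in(0,1)$, with $F''(u_0)>0$. We set $\rho_0=u_0/\sqrt{1-u_0^2}$.

Expand $V=\sum_{j\text{ odd}}f_jV_j$. Each $V_j$ equals $\|K^{-1}\sum_i\hat w_i^{\otimes j}\|^2$ minus the squared component of this tensor along $(M^{-1/2}\sum_mw_m^*)^{\otimes j}$. Hence $V_j\ge0$. Moreover $V_1=\hat B$, and when $\hat B=0$,
$$V_3\ge3u^2(K-1)\hat S^2/K^2 .$$
Thus $\mathcal E$ extends continuously to the compact set $\{u,\hat B,\hat S\ge0,\ p\le1\}$ and vanishes only at $(u_0,0,0)$.

A Taylor expansion about $u^2+\hat B$ gives
$$V=f(u^2+\hat B)-f(u^2)+\frac{K-1}{2K^2}f''(u^2+\hat B)\,\hat S^2+O(\hat S^3).$$
Equation (8) follows, using $\langle g'^2\rangle_0=\frac2\pi(1+2\rho_0^2)^{-1/2}$ and $\langle g''^2\rangle_0=\frac2\pi\rho_0^2(1+2\rho_0^2)^{-3/2}$.

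**(b)** For centered Gaussian variables with covariance $(c_{ij})$,
$$\langle g'(\lambda)g'(\lambda')\rangle=\tfrac2\pi\big[(1+c_{11})(1+c_{22})-c_{12}^2\big]^{-1/2}.$$
Therefore
$$U:=\sqrt{1+Q}\,(H-G_+\rho)=\frac{2vr}\pi\Big[\frac M{\sqrt{2M-u^2}}-vu\big(f'(p)+(K-1)r\,f'(p')\big)\Big].$$
The term linear in $\hat S$ is proportional to $1-r$, and $v\kappa=A$. So, near the plateau,
$$U=-\frac{vr}{\pi A}F'(u)+O(\omega). \tag{19}$$
Equation (18) gives $(1+Q)D=uU+O(\omega)$, which proves the first bound. Differentiating $u=\rho/\sqrt{1+Q}$ and using Eq. (4),
$$\dot u=\frac{\eta\,U}{1+Q}\big[1-u^2(2-p)\big]+O(\eta\omega+\eta^2).$$
At the plateau the bracket equals $(1-u_0^2)^2>0$. Since $F''(u_0)>0$, the second bound follows.

**(c)** At a stationary point of the drift flow, the equation for $Q$ gives $D=0$. The other equations then give $B=0$, $H=G_+\rho$ and $G_-S=0$. In particular, $\rho>0$. If $S>0$, then $w_1\ne\pm w_2$, so $G_->0$, which is a contradiction. Thus $S=0$. Equation (19) is then exact for every $u$, and it forces $u=u_0$.

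Along the drift flow $Z$ is nonincreasing, so $S$ is bounded. We have $H\rho\le C$ and $G_+\ge c/\sqrt{1+Q}$. Equation (18) then gives
$$(1+Q)D\le C-c\,\frac{Q-S}{\sqrt{1+Q}},$$
which is negative for large $Q$. Hence trajectories are bounded.

The drift flow is the gradient flow of the loss in Eq. (2). The bracket in that equation, minus $\epsilon_g^0$, is thus a strict Lyapunov function. It dominates $\mathcal E$ and vanishes at the plateau. LaSalle's principle gives convergence to the plateau. Dini's theorem, applied to this function, makes the convergence uniform on compact sets. ∎
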